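\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\wh}[1]{\widehat{#1}}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{frontmatter}

\title{A short proof of the existence theorem for the dual Drazin generalized inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\wh A=A+\epsilon B$ be a square real dual matrix and let $k\ge\Ind(A)$. A known theorem gives four conditions equivalent to the existence of the dual Drazin generalized inverse (DDGI) of $\wh A$ with exponent $k$, and a formula for this inverse. This note gives a short proof of the whole theorem. Under one of the four conditions, an identity $A^kp(A)=0$ passes from $A$ to $\wh A$ once the polynomial $p$ is squared. The lemma behind this fact produces both the DDGI of $\wh A$ and the dual Moore--Penrose generalized inverse (DMPGI) of $\wh A^k$. The formula and the uniqueness of the DDGI are then read off from the defining equations. Only textbook facts about real matrices are used.
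\end{abstract}

\end{frontmatter}

\section{Introduction}

Dual numbers are obtained from the real numbers by adjoining an element $\epsilon\neq0$ with $\epsilon^2=0$. A dual matrix thus has the form $\wh A=A+\epsilon B$, with real part $A$ and dual part $B$, and its transpose is $A^T+\epsilon B^T$. Linear systems with such matrices arise in kinematics and robotics, and they lead to the question of which dual matrices have generalized inverses.

The {\it dual Moore--Penrose generalized inverse} (DMPGI) $\wh M^\dagger$ of a dual matrix $\wh M$ is a dual matrix $\wh Y$ such that
$$\wh M\wh Y\wh M=\wh M,\quad \wh Y\wh M\wh Y=\wh Y,\quad (\wh M\wh Y)^T=\wh M\wh Y,\quad (\wh Y\wh M)^T=\wh Y\wh M.$$
In 2020, Udwadia {\it et al.} \cite{UPF} showed that it may fail to exist, and in 2021, Wang \cite{W} characterized its existence by a projector condition and by a rank condition. Zhong and Zhang \cite{ZZ1} did the same for the dual group inverse. In 2023, Kumar and Shekhar \cite[Theorem 3.3]{KS} treated arbitrary index, giving five equivalent conditions and a formula for the {\it dual Drazin generalized inverse} (DDGI). The same result, with $k=\Ind(A)$, was obtained by Zhong and Zhang \cite{ZZ2}; their statement is reproduced in \cite[Lemma 2.3]{SST}.

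The proof in \cite{KS} writes down a block matrix whose entries are sums of $k$ terms and verifies the three defining equations by multiplication. It then quotes a rank formula of Tian, and Wang's theorem on the DMPGI. Wang {\it et al.} \cite[Theorem 3.2]{WLJL} use a block verification of the same kind for their weak dual Drazin inverse. The DDGI can also be obtained from the dual core-nilpotent decomposition \cite{WJLW}, or from the theory of Drazin inverses of block triangular matrices \cite[Section 7.7]{CM} applied to $\left[\begin{smallmatrix}A&B\\0&A\end{smallmatrix}\right]$ (compare \cite[Remark 2.2]{ZZLH}). On those routes the work lies in the structure theorem that is applied, and the DMPGI needs a separate argument. Ring-theoretic treatments of sums with a radical element and of regular dual matrices are given in \cite{HP,ZT,Se}.

The contribution of this note is a proof, not a new criterion. Both existence statements, for the DDGI and for the DMPGI, follow from one three-line lemma (Lemma \ref{square}). No block form of either inverse is needed, and no earlier result on dual matrices is used. Several ingredients are classical. Drazin \cite{Dr} showed how to pass from a relation $a^k=a^{k+1}g$, with $g$ commuting with $a$, to the inverse $a^kg^{k+1}$. Decell \cite{De} obtained the Moore--Penrose inverse from an annihilating polynomial of a Gram matrix. Squaring a residual is the idea of the Schulz iteration \cite{Sch}, and the necessity argument below is the usual one for inner inverses (compare \cite{HP}). The step that joins these ingredients is the observation that the projector condition allows one to square the polynomial while leaving the exponent $k$ unchanged.

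Section \ref{prelim} fixes the notation and states the facts about real matrices that are needed. Section \ref{main} proves the lemma and the theorem, and then gives an example and a corollary on the dual index.

\section{Preliminaries}\label{prelim}

All matrices are real or real dual, and all polynomials have real coefficients. The real part of a dual matrix is denoted by the same letter without the hat. Taking real parts respects sums, products and transposes. The index $\Ind(A)$ of a square real matrix is the least $j\geq0$ with $\rank(A^j)=\rank(A^{j+1})$. Besides the Cayley--Hamilton theorem and the diagonalizability of real symmetric matrices, we use only the core-nilpotent decomposition.

\begin{theorem}[{\cite[Section 7.2]{CM}}]\label{cn}
Let $A\in\mathbb R^{n\times n}$ and $k\ge\Ind(A)$. Then there are real matrices $P$, $C$, $N$, with $P$ and $C$ nonsingular and $N^k=0$, such that
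\begin{equation}\label{dec}
A=P\begin{bmatrix}C&0\\0&N\end{bmatrix}P^{-1}.
\end{equation}
For any such decomposition, the Drazin inverse $A^D=P\left[\begin{smallmatrix}C^{-1}&0\\0&0\end{smallmatrix}\right]P^{-1}$ is the only solution of $A^kXA=A^k$, $XAX=X$, $AX=XA$.
\end{theorem}

Either diagonal block may be empty. Empty sums are $0$, and empty products and determinants are $1$.

From now on, fix $\wh A=A+\epsilon B$ with $A,B\in\mathbb R^{n\times n}$, an integer $k\geq\Ind(A)$, and any decomposition \eqref{dec}. Put
$$M=A^k,\qquad D=\sum_{i=0}^{k-1}A^{k-1-i}BA^i,\qquad \wh M=\wh A^k=M+\epsilon D,\qquad E=I-AA^D.$$
Theorem \ref{cn} gives $E=P\left[\begin{smallmatrix}0&0\\0&I\end{smallmatrix}\right]P^{-1}$ and
\begin{equation}\label{proj}
EM=ME=0,\qquad I-E=M(A^D)^k=(A^D)^kM.
\end{equation}
In particular,
\begin{equation}\label{small}
E\wh M=\epsilon ED,\qquad \wh ME=\epsilon DE.
\end{equation}

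\begin{remark}\label{index}
The theorem is stated in \cite{KS} with $k$ equal to the {\it dual index} $\Ind(\wh A)$. This is the least $j\geq 0$ for which $\wh A^j$ and $\wh A^{j+1}$ have the same range on dual vectors. Taking real parts of the two ranges shows that $\Ind(A)\le\Ind(\wh A)$. The two indices are identified in \cite{KS}, but they can differ: for the $1\times1$ matrix $\wh A=[\epsilon]$ they are $1$ and $2$. The hypothesis $k\ge\Ind(A)$ covers both choices of $k$.
\end{remark}

\section{Dual Drazin generalized inverse (DDGI)}\label{main}

We begin with the definition, in which the exponent is the integer $k$ fixed above.

\begin{definition}
A dual matrix $\wh X$ is a {\bf DDGI} of $\wh A$ (with exponent $k$), written $\wh A^D$, if
\begin{equation}\label{ddgi}
\wh A^k\wh X\wh A=\wh A^k,\qquad \wh X\wh A\wh X=\wh X,\qquad \wh A\wh X=\wh X\wh A.
\end{equation}
\end{definition}

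The following lemma will be applied twice.

\begin{lemma}\label{square}
Suppose that $EDE=0$. If $\wh U$ and $\wh V$ are $n\times n$ dual matrices with $\wh U\wh M=\wh M\wh V$ and $MV=0$, then $\wh M\wh V^2=0$.
\end{lemma}

\begin{proof}
Taking real parts gives $UM=MV=0$, so $U=UE$ and $V=EV$ by \eqref{proj}. When $\wh U(M+\epsilon D)\wh V$ is expanded, each term containing $M$ contains $UM$, $MV$ or $\epsilon^2$. Hence
$$\wh M\wh V^2=\wh U\wh M\wh V=\epsilon\,UDV=\epsilon\,U(EDE)V=0.\qedhere$$
\end{proof}

We can now prove the theorem of \cite{KS,ZZ2}.

\begin{theorem}\label{thm}
Let $\wh A=A+\epsilon B$ with $A,B\in\mathbb R^{n\times n}$, let $k\ge\Ind(A)$, and let $D=\sum_{i=0}^{k-1}A^{k-1-i}BA^i$. Then the following are equivalent:
\begin{enumerate}[(i)]
\item the DDGI $\wh A^D$ with exponent $k$ exists;
\item with $P$, $C$, $N$ as in \eqref{dec},
$$\wh A=P\begin{bmatrix}C&0\\0&N\end{bmatrix}P^{-1}+\epsilon P\begin{bmatrix}B_1&B_2\\B_3&B_4\end{bmatrix}P^{-1},\quad\text{where }\sum_{i=0}^{k-1}N^{k-1-i}B_4N^i=0;$$
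\item $(I-AA^D)D(I-AA^D)=0$;
\item $\rank\begin{bmatrix}D&A^k\\A^k&0\end{bmatrix}=2\rank(A^k)$;
\item the DMPGI $(A^k+\epsilon D)^\dagger$ exists.
\end{enumerate}
When these conditions hold, the DDGI is unique and equals $A^D+\epsilon R$, where
\begin{equation}\label{formula}
R=-A^DBA^D+(A^D)^{k+1}D(I-AA^D)+(I-AA^D)D(A^D)^{k+1}.
\end{equation}
\end{theorem}

\begin{proof}
(ii)$\iff$(iii)$\iff$(iv): Partition $P^{-1}BP$ and $P^{-1}DP$ conformally with \eqref{dec}, into blocks $B_1,\dots,B_4$ and $D_1,\dots,D_4$. Then $D_4$ is the sum in (ii), and $EDE=P\left[\begin{smallmatrix}0&0\\0&D_4\end{smallmatrix}\right]P^{-1}$. The matrix in (iv) is similar to
$$\begin{bmatrix}D_1&D_2&C^k&0\\D_3&D_4&0&0\\C^k&0&0&0\\0&0&0&0\end{bmatrix}.$$
The two nonsingular blocks $C^k$ eliminate $D_1,D_2,D_3$, so its rank is $2\rank(A^k)+\rank(D_4)$. Each of the three conditions therefore says that $D_4=0$.

\medskip\noindent
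(i) or (v)$\implies$(iii): We have $\wh M=\wh M\wh Z\wh M$, with $\wh Z=(\wh A^D)^k$ in the first case and $\wh Z=\wh M^\dagger$ in the second. By \eqref{small},
$$\epsilon EDE=E\wh ME=(E\wh M)\wh Z(\wh ME)=(\epsilon ED)\wh Z(\epsilon DE)=0.$$

\medskip\noindent
(iii)$\implies$(i): Let $p(t)=\det(I-tC^{-1})$. Then $p(C)=0$ by the Cayley--Hamilton theorem, and $N^k=0$, so $Mp(A)=0$. Lemma \ref{square} with $\wh U=\wh V=p(\wh A)$ gives $\wh Mp(\wh A)^2=0$. Since $p(0)=1$, we can write $p(t)^2=1-tg(t)$. With $\wh G=g(\wh A)$, the identity becomes
$$\wh M\wh G\wh A=\wh M.$$
Put $\wh X=\wh M\wh G^{k+1}$. All these matrices are polynomials in $\wh A$, so they commute. Moreover, $\wh M\wh X\wh A=\wh M(\wh G\wh A)^{k+1}=\wh M$, and multiplying this by $\wh G^{k+1}$ gives $\wh X\wh A\wh X=\wh X$. Thus \eqref{ddgi} holds.

\medskip\noindent
(iii)$\implies$(v): Let $\wh H=\wh M^T\wh M$, and let $q(t)=\prod_\lambda(1-t/\lambda)$, where $\lambda$ runs over the nonzero eigenvalues of $H=M^TM$. As $H$ is symmetric, $Hq(H)=0$. Thus $(Mq(H))^TMq(H)=0$, and so $Mq(H)=0$. Since $q(\wh M\wh M^T)\wh M=\wh Mq(\wh H)$, Lemma \ref{square} gives $\wh Mq(\wh H)^2=0$. Write $q(t)^2=1-th(t)$. Then $\wh S=h(\wh H)$ is symmetric, commutes with $\wh H$, and satisfies
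$$\wh M\wh S\wh H=\wh M.$$
Put $\wh Y=\wh S\wh M^T$. The products $\wh M\wh Y=\wh M\wh S\wh M^T$ and $\wh Y\wh M=\wh S\wh H$ are symmetric. Also, $\wh M\wh Y\wh M=\wh M\wh S\wh H=\wh M$ and $\wh Y\wh M\wh Y=\wh S(\wh M\wh S\wh H)^T=\wh Y$. Thus $\wh Y=\wh M^\dagger$.

\medskip\noindent
Formula and uniqueness: Let $\wh X=X+\epsilon R$ be any solution of \eqref{ddgi}. Taking real parts gives $X=A^D$. Iterating $\wh X=\wh X^2\wh A$ gives $\wh X=\wh X^{k+1}\wh M=\wh M\wh X^{k+1}$. Multiply by $E$ on the right and on the left, respectively, and compare dual parts using \eqref{small}:
$$RE=X^{k+1}DE,\qquad ER=EDX^{k+1}.$$
Finally, the dual part of $\wh X=\wh X\wh A\wh X$ is $R=R(I-E)+XBX+(I-E)R$, that is,
$$R=-XBX+RE+ER.$$
This is \eqref{formula}, and it determines $\wh X$.
\end{proof}

The matrix of \cite[Example 3.2]{KS} illustrates the construction and shows that the square cannot be dropped.

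\begin{example}
Let $\wh A=\begin{bmatrix}1&1&0\\0&0&1\\0&0&0\end{bmatrix}+\epsilon\begin{bmatrix}1&2&0\\2&1&0\\0&0&1\end{bmatrix}$ and $k=\Ind(A)=2$. Here $C=[1]$, so $p(t)=1-t$ and $g(t)=2-t$. We find
$$\wh A^2p(\wh A)=\epsilon\begin{bmatrix}-3&-3&-3\\0&0&0\\0&0&0\end{bmatrix}\ne0,\qquad \wh A^2p(\wh A)^2=0.$$
Consequently,
$$\wh A^D=\wh A^2(2I-\wh A)^3=\begin{bmatrix}1&1&1\\0&0&0\\0&0&0\end{bmatrix}+\epsilon\begin{bmatrix}-5&-5&-7\\2&2&2\\0&0&0\end{bmatrix},$$
in agreement with \eqref{formula}.
\end{example}

The last result relates the two choices of $k$ in Remark \ref{index}. It is not needed for the theorem, and it is known in terms of a rank definition of the dual index \cite[Remark 3.2]{WLJL}.

\begin{corollary}
For $k\ge\Ind(A)$, the conditions of Theorem \ref{thm} hold if and only if $k\ge\Ind(\wh A)$. In particular, they always hold for $k=\Ind(\wh A)$, and they hold for $k=\Ind(A)$ exactly when the two indices agree.
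\end{corollary}

\begin{proof}
If (i) holds, then $\wh A^k=\wh A^{k+1}\wh A^D$, so $\wh A^k$ and $\wh A^{k+1}$ have the same range. Conversely, if $k\ge\Ind(\wh A)$, then $\wh M$ and $\wh M^2$ have the same range, so $\wh M=\wh M^2\wh Z$ for some $\wh Z$. Multiplying the real part of this equation on the left by $(A^D)^k$ gives $I-E=MZ$. Multiplying the equation itself on the left by $E$ gives $ED=EDMZ$, by \eqref{small}. Hence $ED=ED(I-E)$, which is (iii).
\end{proof}

\section{Conclusion}

For a square real dual matrix $\wh A=A+\epsilon B$ and any $k\geq\Ind(A)$, the proof above comes down to three observations.
\begin{itemize}
\item The block, projector and rank conditions all say that the single block $D_4$ vanishes. This is necessary for either inverse to exist because $\epsilon^2=0$.
\item When $D_4=0$, squaring a polynomial constructs the DDGI of $\wh A$, and the same step applied to the Gram matrix of $\wh A^k$ constructs the DMPGI of $\wh A^k$.
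\item The defining equations force the formula for the DDGI, so it does not have to be found in advance and verified.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{CM} S. L. Campbell, C. D. Meyer, Generalized Inverses of Linear Transformations, Pitman, London, 1979.

\bibitem{De} H. P. Decell, An application of the Cayley--Hamilton theorem to generalized matrix inversion, SIAM Rev. 7 (1965) 526--528.

\bibitem{Dr} M. P. Drazin, Pseudo-inverses in associative rings and semigroups, Amer. Math. Monthly 65 (1958) 506--514.

\bibitem{HP} D. Huylebrouck, R. Puystjens, Generalized inverses of a sum with a radical element, Linear Algebra Appl. 84 (1986) 289--300.

\bibitem{KS} A. Kumar, V. Shekhar, Dual Drazin generalized inverse for dual matrices, arXiv:2305.12658 (2023).

\bibitem{Sch} G. Schulz, Iterative Berechnung der reziproken Matrix, Z. Angew. Math. Mech. 13 (1933) 57--59.

\bibitem{Se} B. \c{S}ent\"urk, On the regularity and clean properties of matrices over dual numbers, arXiv:2609.29468 (2026).

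\bibitem{SST} B. Sitha, J. K. Sahoo, N. Thome, Dual core-EP generalized inverse and decomposition, arXiv:2502.04652 (2025).

\bibitem{UPF} F. E. Udwadia, E. Pennestr\`i, D. de Falco, Do all dual matrices have dual Moore--Penrose generalized inverses?, Mech. Mach. Theory 151 (2020) 103878.

\bibitem{W} H. Wang, Characterizations and properties of the MPDGI and DMPGI, Mech. Mach. Theory 158 (2021) 104212.

\bibitem{WJLW} H. Wang, T. Jiang, Q. Ling, Y. Wei, Dual core-nilpotent decomposition and dual binary relation, Linear Algebra Appl. 684 (2024) 127--157.

\bibitem{WLJL} H. Wang, Q. Ling, T. Jiang, S. Liu, Weak dual Drazin inverse and its characterizations and properties, arXiv:2411.06328 (2024).

\bibitem{ZZLH} Y. Zhao, D. Zhang, Z. Li, F. J. Hall, On the dual Drazin inverse of adjacency matrices of dual-number-weighted digraphs, arXiv:2603.08354 (2026).

\bibitem{ZZ1} J. Zhong, Y. Zhang, Dual group inverses of dual matrices and their applications in solving systems of linear dual equations, AIMS Math. 7 (2022) 7606--7624.

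\bibitem{ZZ2} J. Zhong, Y. Zhang, Dual Drazin inverses of dual matrices and dual Drazin-inverse solutions of systems of linear dual equations, Filomat 37 (2023) 3075--3089.

\bibitem{ZT} Y. Zhou, N. Thome, On the $(b,c)$-inverse of a sum with a radical element in a ring, arXiv:2510.00901 (2025).

\end{thebibliography}

\end{document}
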